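# Bayes' Rule as a Lagrange Condition: A Short Proof That Success Conditioning Solves a Trust-Region Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Success conditioning replaces a policy by the distribution of its own actions on the episodes that succeed. Russo (2026) proved that this update maximizes first-order policy improvement over a $\chi^2$ trust region whose radius is the aggregate action-influence. We give a shorter proof. Factoring one probability in two orders yields an identity that is already the Lagrange condition of the problem. The inequality $2y(x-y)\le x^2-y^2$, applied term by term, then compares the update with any competitor. No auxiliary lemma is needed. The proof covers countable state and action spaces and episodes of infinite expected length. It also yields the action-influence identity and, when the radius is finite, uniqueness of the optimizer and an exact formula for the optimality gap.

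## 1. Introduction

This paper concerns a familiar way to improve a policy: run it, discard the episodes that fail, and imitate what remains. Language models are trained this way on their own correct solutions (Zelikman et al., 2022), and return-conditioned sequence models apply the same principle to control (Chen et al., 2021).

Russo (2026) calls the operation *success conditioning* and identifies an optimization problem that it solves exactly. His proof derives formulas for the conditioned policy and the conditioned occupancy measure. It then rewrites the problem in terms of centered random variables on an auxiliary probability space, bounds the objective by Cauchy–Schwarz, and checks that the bound is attained.

Each step is elementary, but the match between conditioning and optimization appears only at the end. *Can optimality be read directly from the definition of conditioning?*

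### 1.1 Our Contribution

We show that it can. The proof has two ingredients, stated here in the notation of Section 2.

> **One Probability, Two Factorizations**
>
> Factor the probability of "take action $a$ in state $s$ at time $t$, and succeed" in time order, and again with success first. Summing over $t$ gives
> $$d(s)\,\pi_0(a|s)\,Q(s,a)=\rho\,d^+(s)\,\pi_+(a|s).$$
> This says that the objective and the constraint have proportional gradients at the success-conditioned policy $\pi_+$.

> **One Scalar Inequality**
>
> A parabola lies above its tangents: $2y(x-y)\le x^2-y^2$. Hence any policy with a larger objective than $\pi_+$ uses more of the divergence budget than $\pi_+$ does, and $\pi_+$ already uses all of it.

The theorem is Russo's, and certifying optimality with a multiplier is classical. Our contribution is the observation that Bayes' rule supplies the certificate as it stands, which removes the intermediate constructions.

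**Outline of the paper.** Section 2 fixes the model. Section 3 states the results and compares the proof with earlier arguments. Section 4 discusses related work, and Section 5 discusses scope. The proof of the main theorem is Appendix A.1.

## 2. Markov Decision Process Formulation

We work in the setting of Russo (2026). States and actions range over finite or countable sets. An episode starts at a non-terminal state $S_1\sim\mu$. It draws $A_t\sim\pi_0(\cdot|S_t)$ from a **behavior policy**, moves to $S_{t+1}\sim P(\cdot|S_t,A_t)$, and stops at the first time $T$ that it reaches a terminal state. Some terminal states count as successes. We set $R=1$ if one of these is reached, and $R=0$ otherwise.

The symbols $\mathbb P$ and $\mathbb E$ refer to this process, and $s$ always stands for a non-terminal state. As in Russo's formulation, success has positive probability from every $s$.

**Success conditioning.** The success-conditioned policy is
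$$\pi_+(a|s)=\mathbb P(A_t=a\mid S_t=s,\ R=1).$$
By the Markov property, this and the other quantities conditioned on $S_t=s$ do not depend on $t$ or $\mu$. At an unreachable state they are defined by starting the process there.

### 2.1 Some Notation

Since $\pi_0$ is fixed, we omit it from subscripts.

- Success probability: $\rho=\mathbb P(R=1)>0$.
- Q-value: $Q(s,a)=\mathbb P(R=1\mid S_t=s,A_t=a)$.
- Value: $V(s)=\mathbb P(R=1\mid S_t=s)=\sum_a\pi_0(a|s)Q(s,a)>0$.
- Advantage of a policy: $A(s,\pi)=\sum_a\pi(a|s)Q(s,a)-V(s)$.
- Occupancies: $d(s)=\sum_t\mathbb P(S_t=s)$ and $d^+(s)=\sum_t\mathbb P(S_t=s\mid R=1)$.
- Action-influence: $\mathcal I(s)=\operatorname{Var}_{a\sim\pi_0(\cdot|s)}\big[Q(s,a)/V(s)\big]$.

The divergence $\chi^2(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))$ is written
$$\chi_s^2(\pi)=\operatorname{Var}_{a\sim\pi_0(\cdot|s)}\left[\frac{\pi(a|s)}{\pi_0(a|s)}\right]=\sum_a\frac{\pi(a|s)^2}{\pi_0(a|s)}-1 .$$
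The sum runs over the support of $\pi_0(\cdot|s)$. As usual, $\chi_s^2(\pi)=\infty$ if $\pi(\cdot|s)$ puts mass outside that support.

Call $s$ *visited* if $d(s)>0$. Because success is possible from $s$, this is equivalent to $d^+(s)>0$. Both occupancies are finite, since a shortest route from $s$ to success does not return to $s$, and so each visit is the last with a fixed positive probability.

## 3. Bayes' Rule as an Optimality Condition

### 3.1 The Trust-Region Theorem

Define the first-order improvement, the policy movement and the radius by
$$L(\pi)=\sum_s d(s)A(s,\pi),\qquad C(\pi)=\sum_s d^+(s)\chi_s^2(\pi),\qquad \Gamma=\sum_s d^+(s)\mathcal I(s).$$
The first assertion below is the main theorem of Russo (2026, Proposition 4.1).

**Proposition 3.1.** *The policy $\pi_+$ is an optimal solution of*
$$\max_\pi\ L(\pi)\quad\text{subject to}\quad C(\pi)\le\Gamma, \tag{1}$$
*where $\pi$ ranges over all stochastic policies. If $\Gamma<\infty$, every optimal solution agrees with $\pi_+$ at all visited states.*

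To see why the proof is short, differentiate:
$$\frac{\partial L}{\partial\pi(a|s)}=d(s)Q(s,a),\qquad \frac{\partial C}{\partial\pi(a|s)}=2d^+(s)\frac{\pi(a|s)}{\pi_0(a|s)}.$$
The identity in the first box of Section 1.1 is therefore the equation $\nabla L=\frac\rho2\nabla C$ at $\pi_+$. The multiplier is half the success probability. No multipliers are needed for normalization or nonnegativity, because a conditional distribution already satisfies both. The proof in Appendix A.1 uses the tangent inequality directly, so it requires neither derivatives nor duality theory.

**Example 3.1.** Let $\pi_0$ choose uniformly between two arms with success rates $\frac14$ and $\frac34$, so that $\rho=\frac12$ and $\Gamma=\frac14$. A policy that picks the better arm with probability $p$ has $L=(2p-1)/4$ and $C=(2p-1)^2$. The best feasible choice is $p=\frac34$, which is that arm's posterior probability given success. There $L'/C'=\frac14=\rho/2$.

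### 3.2 The Size of the Improvement

The same factorization gives the action-influence identities (Russo, 2026, Propositions 4.3 and 4.4).

**Proposition 3.2.** *At every state $s$,*
$$\frac{A(s,\pi_+)}{V(s)}=\chi_s^2(\pi_+)=\mathcal I(s).$$
*Moreover, $L(\pi_+)/\rho=C(\pi_+)=\Gamma$.*

The tangent inequality discards a single square. Keeping that square shows exactly how much a competitor loses.

**Corollary 3.3.** *If $\Gamma<\infty$ and $\pi$ is feasible for (1), then*
$$\frac2\rho\big[L(\pi_+)-L(\pi)\big]=\underbrace{\Gamma-C(\pi)}_{\text{unused budget}}+\underbrace{\sum_s d^+(s)\sum_a\frac{(\pi(a|s)-\pi_+(a|s))^2}{\pi_0(a|s)}}_{\text{squared distance from }\pi_+}.$$

**True success probabilities.** For completeness we also prove the improvement guarantee of Russo (2026, Corollary 4.5), without assuming that episodes terminate under $\pi_+$. The main theorem does not depend on it. Let $V_+$, $Q_+$ and $\rho_+$ be the analogues of $V$, $Q$ and $\rho$ when $\pi_+$ is executed.

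**Corollary 3.4.** *At every state, $V_+(s)\ge(1+\mathcal I(s))\,V(s)$. In particular, $\rho_+\ge\rho$.*

### 3.3 Comparison with Other Arguments

#### 3.3.1 Comparison with the Cauchy–Schwarz Proof

The original proof finds an upper bound on the objective and shows that $\pi_+$ attains it. Ours subtracts the objective of $\pi_+$ from that of a competitor and bounds the difference term by term. The table shows what becomes of each original step.

| Step in Russo (2026, Appendix B) | In the present proof |
|---|---|
| Formulas for $\pi_+$ and $d^+$ (Lemmas B.1 and B.2) | One use of the product rule, equation (2) |
| Normalizing $d^+$ and changing measure (Lemma B.3) | Not needed |
| Centering the likelihood ratio using mean-zero advantages (Lemma B.3) | Not needed, since $V(s)$ cancels in the difference |
| Cauchy–Schwarz over states and actions jointly | $2y(x-y)\le x^2-y^2$ for each term |
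| Checking that $\pi_+$ attains the bound | Not needed, since the comparison is with $\pi_+$ itself |

Normalizing $d^+$ requires successful episodes to have finite expected length. Dropping that step also drops the requirement.

#### 3.3.2 Comparison with Convex Duality

Belousov and Peters (2018, Section 3) solve divergence-penalized bandit problems using convex conjugates, with multipliers for normalization and nonnegativity. For the $\chi^2$ penalty they obtain a policy that is linear in the advantage. Their result offers another route to Proposition 3.1. One applies it at each state with temperature $V(s)$, identifies the solution with $\pi_+$, and combines the states using the formula for $d^+$.

Our argument belongs to this Lagrangian family. It avoids solving an auxiliary problem, because equation (2) already contains the solution, the state weights and the multiplier.

## 4. Related Literature

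### 4.1 Reweighting a Policy by Its Values

The update $\pi_0\mapsto\pi_0Q/V$ has roots in the expectation-maximization view of reinforcement learning (Dayan and Hinton, 1997). Ghosh et al. (2020, Sections 3.2 and 3.3) pair it with state weights proportional to $dV$. Their operator is the discounted counterpart of our factorization, so we claim no novelty for equation (2) itself. They also express trajectory-level relative improvement as a squared coefficient of variation.

Štrupl et al. (2022) prove monotonicity and convergence of the iterated update, and Brun and Sun (2026) give explicit iteration bounds. Sarangi and Sinha (2026, Theorem B.8) extend the $\chi^2$ trust-region description to losses with a contrastive term.

### 4.2 Optimality by Termwise Comparison

A point that maximizes a Lagrangian and exhausts the budget solves the constrained problem. This principle was formulated in general by Everett (1963), and it underlies the usual proof of the lemma of Neyman and Pearson (1933). Appendix A.1 follows that pattern. The objective $L$ comes from Kakade and Langford (2002), and its use with a divergence constraint was popularized by Schulman et al. (2015). None of these results is invoked in our proofs.

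## 5. Limitations and Open Directions

The original proof is already elementary, and both proofs rest in the end on the nonnegativity of a square. The saving lies in the constructions that are no longer needed.

Like the original theorem, ours concerns exact conditioning over unrestricted policies. Corollary 3.3 expresses the loss of a feasible approximate policy through its unused budget and a weighted squared error. Whether training on that error has practical advantages over cross-entropy is a question we leave open.

## Impact Statement

This work simplifies the proof of a known theorem and introduces no new system or data.

## References

- Belousov, B. and Peters, J. (2018). $f$-Divergence constrained policy improvement. arXiv:1801.00056.
- Brun, M. and Sun, X. A. (2026). On the convergence of success conditioning for policy optimization. arXiv:2610.03642.
- Chen, L. et al. (2021). Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*.
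- Dayan, P. and Hinton, G. E. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2).
- Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3).
- Ghosh, D., Machado, M. C. and Le Roux, N. (2020). An operator view of policy gradient methods. *NeurIPS*. arXiv:2006.11266.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A* 231.
- Russo, D. J. (2026). Success conditioning as policy improvement: The optimization problem solved by imitating success. *ICML*. arXiv:2601.18175.
- Sarangi, S. and Sinha, G. (2026). Learning from failures: When contrastive post-training beats success conditioning. arXiv:2611.39411.
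- Schulman, J., Levine, S., Moritz, P., Jordan, M. and Abbeel, P. (2015). Trust region policy optimization. *ICML*.
- Štrupl, M., Faccio, F., Ashley, D. R., Srivastava, R. K. and Schmidhuber, J. (2022). Reward-weighted regression converges to a global optimum. *AAAI*. arXiv:2107.09088.
- Zelikman, E., Wu, Y., Mu, J. and Goodman, N. D. (2022). STaR: Bootstrapping reasoning with reasoning. *NeurIPS*.

## A. Proofs

Once a state is fixed, we omit the arguments of $\pi$, $\pi_0$, $\pi_+$ and the Q-values.

### A.1 Proof of Proposition 3.1

*Feasibility.* Factor $\mathbb P(S_t=s,A_t=a,R=1)$ as $\mathbb P(S_t=s)\,\pi_0\,Q$, and also as $\rho\,\mathbb P(S_t=s\mid R=1)\,\pi_+$. Summing over $t$ gives
$$d(s)\,\pi_0\,Q=\rho\,d^+(s)\,\pi_+. \tag{2}$$
At a visited state, $\pi_+/\pi_0$ is thus proportional to $Q$. It has mean one under $\pi_0$, so it equals $Q/V(s)$. Taking variances gives $\chi_s^2(\pi_+)=\mathcal I(s)$, and hence $C(\pi_+)=\Gamma$.

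*Optimality.* Let $C(\pi)\le\Gamma<\infty$. At each visited state $\chi_s^2(\pi)$ is finite, so $\pi$ vanishes wherever $\pi_0$ does. By (2) and $2y(x-y)\le x^2-y^2$,
$$
\begin{aligned}
d(s)\big[A(s,\pi)-A(s,\pi_+)\big]
&=d(s)\sum_a Q\,(\pi-\pi_+)
=\rho\,d^+(s)\sum_a\frac{\pi_+(\pi-\pi_+)}{\pi_0}\\
&\le\frac\rho2\,d^+(s)\sum_a\frac{\pi^2-\pi_+^2}{\pi_0}
=\frac\rho2\,d^+(s)\big[\chi_s^2(\pi)-\mathcal I(s)\big].
\end{aligned}\tag{3}
$$
Summing over $s$ gives
$$L(\pi)-L(\pi_+)\le\frac\rho2\,\big[C(\pi)-\Gamma\big]\le0.$$
The scalar inequality is strict when $x\ne y$, so $L(\pi)<L(\pi_+)$ unless $\pi=\pi_+$ at every visited state. For finite spaces, the proof is complete.

*Infinite spaces.* The sums over $a$ in (3) converge absolutely, because $0\le Q\le1$ and both divergences are finite. Section A.2, which uses only the feasibility step, shows that the series $L(\pi_+)$ has nonnegative terms and sum $\rho\Gamma$. If $\Gamma<\infty$, this series and the right side of (3) are absolutely summable. Then $L(\pi)$ exists in $[-\infty,\infty)$ and the summation over $s$ is valid. If $\Gamma=\infty$, then $L(\pi_+)=\infty$ and no policy exceeds it. ∎

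### A.2 Proof of Proposition 3.2

The statewise claim does not involve $\mu$, so in proving it we may suppose that $s$ is visited. The feasibility step gave $Q/V(s)=\pi_+/\pi_0$ and $\chi_s^2(\pi_+)=\mathcal I(s)$. Hence
$$\frac{A(s,\pi_+)}{V(s)}=\sum_a\pi_+\frac{Q}{V(s)}-1=\sum_a\frac{\pi_+^2}{\pi_0}-1=\chi_s^2(\pi_+)=\mathcal I(s).$$
Summing (2) over $a$ gives $d(s)V(s)/\rho=d^+(s)$. Multiply the display by this quantity and sum over $s$. ∎

### A.3 Proof of Corollary 3.3

In (3), replace the inequality by the identity $2y(x-y)=x^2-y^2-(x-y)^2$, and sum over $s$. The new series is at most $2C(\pi)+2\Gamma<\infty$, because $(\pi-\pi_+)^2\le2(\pi-\pi_0)^2+2(\pi_+-\pi_0)^2$. ∎

### A.4 Proof of Corollary 3.4

Extend $V$ and $V_+$ to terminal states, with value $1$ at successes and $0$ at failures. Put $U=\sqrt{VV_+}$. By Cauchy–Schwarz, concavity of the square root, and $\pi_0Q=V(s)\pi_+$,
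$$
\mathbb E[U(S_2)\mid S_1=s]\le\sum_a\pi_0\sqrt{QQ_+}\le\Big(\sum_a\pi_0QQ_+\Big)^{1/2}=\Big(V(s)\sum_a\pi_+Q_+\Big)^{1/2}=U(s).
$$
Iterating this inequality gives, for every $n$,
$$U(s)\ge\mathbb E[U(S_{n\wedge T})\mid S_1=s]\ge\mathbb P(T\le n,\ R=1\mid S_1=s).$$
Letting $n\to\infty$ yields $U\ge V$. Since $V(s)>0$, it follows that $V_+\ge V$, and therefore $Q_+\ge Q$. By Proposition 3.2,
$$V_+(s)=\sum_a\pi_+Q_+\ge\sum_a\pi_+Q=(1+\mathcal I(s))\,V(s).$$
Averaging over $s\sim\mu$ gives $\rho_+\ge\rho$. ∎
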